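# Tight Overlap Bounds for Hop-Limited Pairwise Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell$-limited $W$-pairwise cover of a weighted graph is a family of clusters such that every path with at most $\ell$ hops and weight at most $W$ lies in one cluster. Nazari's Congested Clique hopsets use such covers with cluster diameter $O(W\log n)$ and *overlap* $O(\log n)$, meaning that each node belongs to $O(\log n)$ clusters. We determine how small the overlap can be. For every hop limit $\ell$ and every diameter bound $\alpha W$ with $\log^{1+\epsilon}n\le\alpha\le n$, the optimal worst-case overlap is
$$\Theta\Big(\big(\log n/\log\alpha\big)^{\ell/(\ell+1)}\Big),$$
where the constants depend only on the fixed $\epsilon>0$. The lower bound holds for weak diameter, even if only unique shortest paths must be covered. The upper bound has strong diameter and is attained by a randomized CONGEST algorithm.

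We also show that the same exponent relates covers of $(\ell+1)$-tuples to neighborhood covers in every finite metric space, if the covered scale may shrink by a factor polynomial in the overlap.

## 1 Introduction

Many distributed algorithms cover the network by clusters of small diameter and then work in all clusters at once. A node takes part in one computation for each cluster that contains it. The largest number of clusters at a node, called the *overlap*, therefore governs the congestion.

The classical structure of this kind is the $W$-neighborhood cover of Awerbuch and Peleg [3], in which every ball of radius $W$ lies in a cluster. Cohen [7, 8] observed that shortest path algorithms need less. In an *$\ell$-limited $W$-pairwise cover*, only the paths with at most $\ell$ hops and weight at most $W$ must each lie in a cluster. We say that a cover has *stretch* $\alpha$ if its clusters have diameter at most $\alpha W$.

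Nazari [19] brought these covers to distributed computing and used them to build sparse hopsets in the Congested Clique. Her CONGEST algorithm has stretch $O(\log n)$ and overlap $O(\log n)$, and takes $O(\ell\log^2 n)$ rounds per distance scale. She points out that the application needs only paths to be covered, but that it does need small overlap at every node. Her algorithm obtains this by covering entire hop-limited balls.

For balls there is little room for improvement. Overlap $2s$ allows stretch $O(sn^{1/s})$ [10], and topological arguments going back to Linial and Saks [15] show that polylogarithmic stretch needs overlap $\Omega(\log n/\log\log n)$. These arguments do not apply directly to paths, because the short paths in one ball can be spread over many clusters. Our goal is to find out how much this freedom saves.

### 1.1 Our contribution

**The tradeoff.** Overlap $s$ for $\ell$-hop paths turns out to be as useful as overlap $\Theta(s^{1+1/\ell})$ for balls. We begin with the lower bound. *Weak* stretch measures distances in the whole graph, and *strong* stretch measures them inside the cluster.

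**Theorem 1.** *Let $n,s\ge1$ and $1\le h\le\ell$ be integers, let $W>0$, and put $d=\lfloor s^{1+1/h}\rfloor$. There is an $n$-node graph, with all weights equal to $W/h$, in which every $\ell$-limited $W$-pairwise cover of overlap at most $s$ has weak stretch at least $(n^{1/d}-2)/h$.*

The upper bound uses an integer $N=N(s,\ell)$, defined in Section 5, that satisfies $s^{1+1/\ell}/16\le N\le s^{1+1/\ell}$.

**Theorem 2.** *Let $s\ge1$ and $1\le\ell\le n$ be integers with $s^{1+1/\ell}\le\log n$. Let $\delta\in[1/n,1/2]$ and $\alpha=(n/\delta)^{1/N}\log n$. Given a weighted $n$-node graph and $W>0$, a CONGEST algorithm computes, with probability at least $1-\delta$, an $\ell$-limited $W$-pairwise cover of overlap at most $s$ and strong stretch $O(\alpha)$. It takes $O(s\ell\alpha)$ rounds, and $O(\ell\alpha)$ rounds if $\ell\ge\log s$.*

For fixed $s$ and $\ell$, the exponent of $n$ in the optimal stretch thus lies between $1/s^{1+1/\ell}$ and $1/N$. These differ by a factor of at most $16$. As $s\to\infty$ the factor is at most $(\ell+1)^{1+1/\ell}/\ell+o(1)$, and this constant tends to $1$ as $\ell$ grows. Solving for the overlap gives our main statement.

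**Corollary 3.** *Fix $\epsilon>0$. Let $n$ be sufficiently large, $1\le\ell\le n$, and $\log^{1+\epsilon}n\le\alpha\le n$. The least $s$ such that every weighted $n$-node graph has an $\ell$-limited $W$-pairwise cover of overlap at most $s$ and stretch $\alpha$ is*
$$\Theta\big((\log n/\log\alpha)^{\ell/(\ell+1)}\big).$$
*This holds for both weak and strong stretch, and the constants depend only on $\epsilon$.*

At the stretch $O(\log n)$ used in [19], Theorem 2 gives overlap at most $(\log n)^{\ell/(\ell+1)}$. For constant $\ell$, this is polynomially smaller than neighborhood covers can guarantee at any polylogarithmic stretch. The saving disappears at $\ell=\Theta(\log\log n)$. The hopsets of [19] use a polylogarithmic $\ell$, and there the overlap cannot be improved by more than a factor $O(\log\log n)$ at any polylogarithmic stretch.

At stretch $\Theta(\log n)$ itself, our bounds differ by a factor $O((\log\log n)^{\ell/(\ell+1)})$, which we do not close. Our lower bounds concern covers, and do not restrict hopsets built by other means.

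**Shortest paths.** The hopset analysis uses the cover only on segments of shortest paths, and one shortest path per pair is enough. This does not allow smaller overlap.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $n,s,\ell\ge1$ be integers, $W>0$, $h=\min\{\ell,\lceil\log 2s\rceil\}$ and $d=\lfloor s^{1+1/h}\rfloor$. There is an $n$-node graph, with all weights equal to $W/h$, such that if a family of overlap at most $s$ covers every $h$-hop path that is the unique shortest path between its endpoints, then its weak stretch is at least $n^{1/d}/(2s)^c-2$. The lower bound of Corollary 3 holds for such families as well.*

**Individual metric spaces.** The exponent $1+1/\ell$ is not special to our hard graphs. An *$(r,W)$-cover* of a metric space is a family such that every set of at most $r$ points with diameter at most $W$ lies in a cluster. An $(\ell+1,W)$-cover of a shortest path metric is in particular an $\ell$-limited $W$-pairwise cover.

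**Theorem 5.** *Let $X$ be a finite metric space and let $s,\ell\ge1$ be integers.*

*(a) If $X$ has an $(\ell+1,W)$-cover of overlap at most $s$ and diameter at most $D$, then it has a $\frac{W}{66s^3}$-neighborhood cover of overlap at most $2s^{1+1/\ell}$ and diameter at most $D+W$.*

*(b) If $X$ has a $W$-neighborhood cover of overlap at most $s^{1+1/\ell}/16$ and diameter at most $D$, then it has an $(\ell+1,\frac{W}{36s^5})$-cover of overlap at most $s$ and diameter at most $D$.*

**Tree covers.** The closest earlier work concerns covering the pairs of a metric space by $k$ trees. Chen, Huang, Tan and Xu [5] proved a distortion lower bound of $\Omega_k(n^{1/(k-1)^2})$ for $k\ge3$. Petruschka, Petruschka and Tzalik [20] obtained distortion $n^{O(1/k^2)}\log n$, by converting $k$ Ramsey trees into $O(\sqrt k)$ ordinary ones. The quadratic saving for pairs is due to these papers. In particular, [20] implies the existence part of our upper bound for $\ell=1$ and weak stretch, up to constants. Chen, Tan and Xu [6] convert $k$ trees into neighborhood covers of overlap $k+1$. Their conversion uses the guarantee at many scales, whereas Theorem 5 assumes a single scale.

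To our knowledge, the exponents for $\ell\ge2$ are new in both directions. Our lower bound also goes beyond [5] for pairs. Their argument uses one coordinate per tree and bounds the total number of trees. Ours applies to any number of trees, at the price of a constant factor in the exponent.

**Corollary 6.** *For all $n,k\ge1$ there is an $n$-point metric with the following property. Take any collection of dominating trees on subsets of the points, with each point in at most $k$ trees. If every pair has distortion at most $\alpha$ in some tree, then $\alpha\ge(n^{1/(4k^2)}-2)/6$.*

### 1.2 Overview of techniques

**Lower bounds.** We use a $d$-dimensional grid in which every unit cube is a clique. A point $z$ of the solid cube defines a distribution on nearby nodes, by rounding its coordinates at random. Any $\ell+1$ samples lie on a short path, so some cluster has mass at least $s^{-1/\ell}$. At most $s^{1+1/\ell}$ clusters can be this heavy at $z$. The regions where the clusters are heavy therefore cover the solid cube with small multiplicity, and Lebesgue's covering theorem forces one region to cross the cube.

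The sampling step is the usual bound on the load of a quorum system [18]. A two-sample version appears in [5], combined with equivariant topology. Lebesgue's theorem was applied to related covering problems in [4, 6].

Paths inside cliques are not shortest paths. For Theorem 4 we replace each grid node by layers of copies, joined by random Cayley expanders [2]. The expanders are sparse enough to make paths through the layers unique. They also mix well enough that an expander walk estimate [1] can replace independence.

**Upper bound.** We take $k$ independent partitions of Miller et al. [17]. Each node joins its own cell in every partition, which will give strong diameter. The number of other cells near a node has a geometric tail, so their total over all $k$ partitions is below $N$. We index the partitions by the points of an $\ell$-dimensional projective space over $\mathbb F_q$, in the spirit of Maekawa's quorums [16]. A node joins the other nearby cells only in the partitions on its cheapest hyperplane, which costs less than $N/q$. On a path $v_0,\dots,v_\ell$, the hyperplanes of $v_1,\dots,v_\ell$ share a point. In that partition all of these nodes join the cell of $v_0$.

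## 2 Models and Notation

Graphs are undirected and have positive weights. We write $\operatorname{dist}$ for distance, $B(x,r)$ for a closed ball, and $[k]=\{1,\dots,k\}$. Logarithms are binary. A single node counts as a path. A family *covers* a path if one cluster contains all its nodes. Strong stretch $\alpha$ means that each induced subgraph $G[C]$ has diameter at most $\alpha W$. Weak stretch $\alpha$ means that any two nodes of a cluster are within distance $\alpha W$ in $G$.

In each round of the CONGEST model, $O(\log n)$ bits may cross every edge in each direction. Nodes have distinct $O(\log n)$-bit identifiers. They know $n$, the parameters, and the weights of their incident edges. At the end, each node must know the names of its clusters.

## 3 Tools

**Lebesgue's covering theorem** (see [11]). *If finitely many closed sets cover a $d$-dimensional cube and none of them meets two opposite facets, then some point lies in at least $d+1$ of them.*

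**Source detection** (Lenzen and Peleg [14]). *In an unweighted graph with a set of sources, let each node order the sources within distance $T$ by distance and then by identifier. In $O(T+N)$ rounds, every node can learn the first $N$ entries of its list, with their distances. Each message consists of one distance and one source identifier.*

**Exponential shifts.** We include the short proof of the following known lemma.

**Lemma 7** ([17]; see also [9]). *Let $Y_c=X_c-d_c$, where the $d_c$ are finitely many reals and the $X_c$ are independent exponential variables of rate $\lambda$. For $b>0$, the probability that at least $t+1$ of the $Y_c$ are within $b$ of the maximum is at most $(\lambda b)^t$.*

*Proof.* We may assume that $t\ge1$ and that there are more than $t$ variables. Condition on which $t$ variables are largest and on the values of the others. Let $y$ be the largest of those other values. The top $t$ variables are now independent, each conditioned on $Y_c>y$. By memorylessness, each $Y_c-y$ stochastically dominates an exponential variable of rate $\lambda$. The event requires all $t$ differences to be at most $b$, which has probability at most $(1-e^{-\lambda b})^t\le(\lambda b)^t$. ∎

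**Heavy clusters.** The next lemma is the sampling step.

**Lemma 8.** *Let $\mathcal C$ have overlap at most $s$. Let $\mu$ be a distribution such that every set of at most $h+1$ points of its support lies in a cluster. Then $\sum_C\mu(C)\le s$ and $\max_C\mu(C)\ge s^{-1/h}$.*

*Proof.* The sum is the expected number of clusters containing a sample. A union bound for $h+1$ independent samples gives $1\le\sum_C\mu(C)^{h+1}\le s\max_C\mu(C)^h$. ∎

## 4 Lower bounds using Lebesgue's theorem

Let $\Gamma=\{0,\dots,L\}^d$ with $L\ge1$. For $z\in[0,L]^d$, define a distribution on $\Gamma$ by
$$\mu_z(x)=\prod_{j=1}^d\max\{0,\,1-|z_j-x_j|\}.$$
It depends continuously on $z$, and its support has $\ell_\infty$-diameter at most $1$. If $z$ lies on a facet of the cube, then so does the support.

**Lemma 9.** *Let $\pi$ map the nodes of a graph to $\Gamma$, sending adjacent nodes to points at $\ell_\infty$-distance at most $1$. Let $\mathcal C$ be a finite family of clusters and let $\theta>s/(d+1)$. Suppose that there are continuous functions $f_C:[0,L]^d\to[0,\infty)$ such that, for every $z$:*

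1. *$\sum_Cf_C(z)\le s$;*
2. *$\max_Cf_C(z)\ge\theta$;*
3. *$f_C(z)>0$ only if $\pi(C)$ meets the support of $\mu_z$.*

*Then some cluster contains two nodes that are at least $L$ hops apart.*

*Proof.* The closed sets $F_C=\{z:f_C(z)\ge\theta\}$ cover the cube. Each point lies in at most $s/\theta<d+1$ of them, so some $F_C$ meets two opposite facets. By the third condition, $\pi(C)$ meets both facets as well. A hop changes each coordinate by at most $1$. ∎

### 4.1 All paths

*Proof of Theorem 1.* Put $L=\lfloor n^{1/d}\rfloor-1$. If $L=0$ there is nothing to prove. Otherwise take the node set $\Gamma$, and join points at $\ell_\infty$-distance $1$ by edges of weight $W/h$. Add leaves to reach $n$ nodes. They change no distance in the grid, so we restrict all clusters to $\Gamma$.

The support of $\mu_z$ is a clique. Any set of at most $h+1$ of its nodes lies on a path with at most $h\le\ell$ hops and weight at most $W$, and hence in a cluster. By Lemma 8, the functions $f_C(z)=\mu_z(C)$ satisfy the conditions of Lemma 9, with $\pi$ the identity and $\theta=s^{-1/h}$. Here $\theta>s/(d+1)$ because $d+1>s^{1+1/h}$. Some cluster therefore has weak diameter at least $LW/h\ge(n^{1/d}-2)W/h$. ∎

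*Proof of Corollary 6.* Use the graph of Theorem 1 with $\ell=h=W=1$ and $s=2k$. Root each tree and view its edges as segments. For each integer $j\ge0$, take the metric points whose depth is in $[2j\alpha,(2j+3)\alpha]$, and group them by their ancestor at depth $2j\alpha$.

Each group has diameter at most $6\alpha$, and each point is in at most two groups per tree. Two points at tree distance at most $\alpha$ share a group: choose $j$ so that their lowest common ancestor has depth in $[2j\alpha,(2j+2)\alpha)$. The groups thus cover every edge with overlap at most $2k$, and Theorem 1 gives $6\alpha\ge n^{1/(4k^2)}-2$. ∎

### 4.2 Unique shortest paths

We now prove the stretch bound of Theorem 4. Its last sentence is proved together with Corollary 3 in Section 5. Set
$$\gamma=\frac{1}{2h(d+1)^h},\qquad \eta=\frac{s\gamma}{d+1},\qquad \theta=\frac{s(1+\gamma)}{d+1}.$$
The integers $s^{h+1}$ and $(d+1)^h$ satisfy $s^{h+1}\le(d+1)^h-1$. Hence
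$$s(\theta+\eta)^h\le\big(1-(d+1)^{-h}\big)\exp\big((d+1)^{-h}\big)<1.\tag{1}$$

**Generators.** Since $s\le d$, we have $h=O(\log 2d)$ and $\log(1/\eta)=O(\log^2 2d)=O(d)$. For a large enough absolute integer $c_0$, the values $m=c_0hd$ and $B=\lceil8m/\eta^2\rceil$ therefore satisfy $2^m\ge(3^dB)^{2h}$.

Choose independent uniform vectors $a_{t,u,b}\in\mathbb F_2^m$ for $t\in[h]$, $u\in\{-1,0,1\}^d$ and $b\in[B]$. With positive probability, both of the following hold.

- **(A)** For all $t,u$ and every nontrivial character $\chi$ of $\mathbb F_2^m$, we have $\big|\frac1B\sum_b\chi(a_{t,u,b})\big|\le\eta$.
- **(B)** Distinct sequences $(u_t,b_t)_{t\in[h]}$ give distinct sums $\sum_ta_{t,u_t,b_t}$.

Indeed, by Hoeffding's inequality, (A) fails with probability at most $h3^d2^m\cdot2e^{-4m}\le2^{2m+1}e^{-4m}<1/2$. Two distinct sequences have equal sums with probability $2^{-m}$, so (B) also fails with probability less than $1/2$. Fix a choice satisfying both.

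**The graph.** The nodes are the triples $(t,x,y)\in\{0,\dots,h\}\times\Gamma\times\mathbb F_2^m$, and $\pi(t,x,y)=x$. For $t\in[h]$ and all $u,b$ with $x+u\in\Gamma$, join
$$(t-1,x,y)\quad\text{and}\quad(t,\;x+u,\;y+a_{t,u,b})$$
by an edge of weight $W/h$.

A path from layer $0$ to layer $h$ has at least $h$ hops. If it has exactly $h$, it advances one layer per hop, and by (B) its endpoints determine it. So every such path is a unique shortest path. Let $\mathcal C$ be a family of overlap at most $s$ that covers all of them.

**A random path.** Fix $z$. Sample $x_0,\dots,x_h$ from $\mu_z$, a uniform $y_0$, and uniform $b_1,\dots,b_h\in[B]$, all independently. Put $y_t=y_{t-1}+a_{t,x_t-x_{t-1},b_t}$. The nodes $(t,x_t,y_t)$ form an $h$-hop path $P$ from layer $0$ to layer $h$.

Each pair $(x_t,y_t)$ has distribution $\nu=\mu_z\times\text{uniform}$. Define
$$p_{C,t}(z)=\Pr[(t,x_t,y_t)\in C],\qquad f_C(z)=\frac1h\sum_{t=1}^h\frac{p_{C,t-1}(z)+p_{C,t}(z)}2.$$
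These functions are continuous and satisfy conditions 1 and 3 of Lemma 9. It remains to check condition 2.

**Mixing.** Step $t$ of the path acts on $L^2(\nu)$ by
$$(M_tg)(x,y)=\mathbb E_{x'\sim\mu_z,\,b}\;g(x',\,y+a_{t,x'-x,b}).$$
Expand $g(x,y)=\sum_\chi g_\chi(x)\chi(y)$. The trivial character contributes the constant $\mathbb E_\nu g$ to $M_tg$. By (A), the coefficient of any other $\chi$ in $(M_tg)(x,\cdot)$ has absolute value at most $\eta\,\mathbb E_{\mu_z}|g_\chi|$. Parseval's identity and Cauchy–Schwarz now give $\|M_tg-\mathbb E_\nu g\|\le\eta\|g\|$.

Fix $C$, and abbreviate $p_t=p_{C,t}(z)$. Let $Q_t$ be multiplication by the indicator of $\{(x,y):(t,x,y)\in C\}$. The operator $g\mapsto Q_{t-1}\mathbb E_\nu[Q_tg]$ has norm $\sqrt{p_{t-1}p_t}$, so $\|Q_{t-1}M_tQ_t\|\le\sqrt{p_{t-1}p_t}+\eta$. Since $Q_t^2=Q_t$,
$$\begin{aligned}
\Pr[P\subseteq C]&=\big\langle Q_0\mathbf 1,\,(Q_0M_1Q_1)\cdots(Q_{h-1}M_hQ_h)\,Q_h\mathbf 1\big\rangle\\
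&\le\sqrt{p_0p_h}\,\prod_{t=1}^h\big(\sqrt{p_{t-1}p_t}+\eta\big)\;\le\;\frac{p_0+p_h}2\,\big(f_C(z)+\eta\big)^h.
\end{aligned}$$
The last step uses the inequality of arithmetic and geometric means. The path $P$ always lies in some cluster, so summing over $C$ gives $1\le s(\max_Cf_C(z)+\eta)^h$. By (1), $\max_Cf_C(z)>\theta$. Lemma 9 shows that the weak stretch is at least $L/h$.

**Size.** We have $h+1\le2^h\le4s$. The number of nodes is thus $(h+1)2^m(L+1)^d\le(K(L+1))^d$, where $K=(4s)^{c_0+1}$. Take $L=\lfloor n^{1/d}/K\rfloor-1$ and pad with leaves as before. The weak stretch is at least $n^{1/d}/(Kh)-2$, a bound that is vacuous if $L<1$. Finally, $Kh\le(2s)^c$ for an absolute constant $c$. ∎

## 5 CONGEST Cover Construction

**Parameters.** Call a pair $(q,k)$ *admissible* if $q=k=1$, or if $q$ is a prime power and $k=1+q+\dots+q^\ell\le s$. Let $N=N(s,\ell)$ be the maximum of $q(s-k+1)$ over admissible pairs, and fix a pair attaining it.

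**Lemma 10.** *We have $k\le s\le N\le s^{1+1/\ell}$ and $N\ge s^{1+1/\ell}/16$. For fixed $\ell$ and $s\to\infty$, we have $N\ge\big(\ell/(\ell+1)^{1+1/\ell}-o(1)\big)s^{1+1/\ell}$.*

*Proof.* The pair $(1,1)$ gives $N\ge s$, and $q^\ell\le s$ gives the upper bound. If $(s/4)^{1/\ell}<2$, then $s^{1/\ell}<8$ and $N\ge s$ suffices. Otherwise take the largest power of two $q\le(s/4)^{1/\ell}$. Then $k\le2q^\ell\le s/2$ and $q\ge s^{1/\ell}/8$, as needed. For the last claim, take a prime $q=(1+o(1))(s/(\ell+1))^{1/\ell}$. ∎

The next lemma turns $k$ labelings into a cover.

**Lemma 11.** *Suppose that each point $v$ has a label $c_i(v)$ and a list of labels $\Lambda_i(v)$ for every $i\in[k]$, such that:*

1. *$c_i(u)\in\Lambda_i(v)$ whenever $\operatorname{dist}(u,v)\le R$;*
2. *$\sum_i(|\Lambda_i(v)|-1)\le N-1$ for every $v$.*

*Then each $v$ can choose $H(v)\subseteq[k]$, using only its own lists, so that the clusters*
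$$C_{i,c}=\{v:c_i(v)=c\}\cup\{v:i\in H(v),\ c\in\Lambda_i(v)\}$$
*have overlap at most $s$. Moreover, if $v_1,\dots,v_\ell$ are within distance $R$ of $v_0$, then $v_0,\dots,v_\ell\in C_{i,c_i(v_0)}$ for some $i$.*

*Proof.* If $k=1$, then $N=s$ and we take $H(v)=\{1\}$.

Otherwise identify $[k]$ with the one-dimensional subspaces of $\mathbb F_q^{\ell+1}$. A uniformly random linear hyperplane contains a given one with probability $(q^\ell-1)/(q^{\ell+1}-1)<1/q$. So $v$ can choose a hyperplane $H(v)$ with
$$\sum_{i\in H(v)}(|\Lambda_i(v)|-1)\le\frac{N-1}q<s-k+1.$$
This sum is an integer, and $c_i(v)\in\Lambda_i(v)$. Hence $v$ lies in at most $k+(s-k)=s$ clusters.

Any $\ell$ hyperplanes of $\mathbb F_q^{\ell+1}$ share a nonzero vector, so there is an $i\in H(v_1)\cap\dots\cap H(v_\ell)$. By the first condition, $c_i(v_0)\in\Lambda_i(v_j)$ for every $j$. ∎

We now prove Theorem 2. As in [19], we first round the weights following Klein and Subramanian [12]. Set
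$$R=2\ell,\qquad p=\tfrac18(\delta/n)^{1/N},\qquad\lambda=\frac p{2R+1},\qquad T=\Big\lceil\frac{\ln(2nk/\delta)}\lambda\Big\rceil=\Theta(\ell\alpha).$$

> **Algorithm 1: an $\ell$-limited $W$-pairwise cover of overlap $s$**
>
> 1. Delete the edges heavier than $W$, and give the others weight $\hat w(e)=\lceil\ell w(e)/W\rceil$. Call the result $\hat G$. All distances below use $\hat w$.
> 2. Each node $c$ draws independent exponential variables $X_{1,c},\dots,X_{k,c}$ of rate $\lambda$. Its $i$-th *score* at $v$ is $\lfloor X_{i,c}\rfloor-\operatorname{dist}(c,v)$.
> 3. Each node $v$ finds the node $c_i(v)$ of highest $i$-th score, breaking ties by least identifier. It also finds the list $\Lambda_i(v)$ of nodes whose $i$-th score is within $2R$ of the highest.
> 4. Form the clusters $C_{i,c}$ of Lemma 11. Call $\{v:c_i(v)=c\}$ the *cell* of $C_{i,c}$.
> 5. In each $C_{i,c}$, keep only the nodes within distance $R$ of the cell in $\hat G[C_{i,c}]$.

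**Overlap.** A score changes by at most $R$ between nodes at distance at most $R$. This gives the first condition of Lemma 11.

If $c\in\Lambda_i(v)$, then $X_{i,c}-\operatorname{dist}(c,v)$ is within $2R+1$ of its maximum over $c$. Lemma 7 gives $\Pr[|\Lambda_i(v)|-1\ge t]\le p^t$, and the lists for different $i$ are independent.

If the second condition fails at $v$, there are nonnegative integers $t_1+\dots+t_k=N$ with $|\Lambda_i(v)|-1\ge t_i$ for all $i$. There are $\binom{N+k-1}{k-1}\le4^N$ such tuples. So the condition fails at some node with probability at most $n(4p)^N\le\delta/2$.

Also, some $X_{i,c}$ exceeds $T$ with probability at most $nke^{-\lambda T}\le\delta/2$. From now on, assume that neither event occurs. Then the overlap is at most $s$, and every list has at most $N$ entries.

**Covering.** A path with at most $\ell$ hops and weight at most $W$ survives in $\hat G$, where its length is at most $2\ell=R$. By Lemma 11, it lies in a cluster whose cell contains its first node. The path itself shows that all its nodes survive Step 5.

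**Stretch.** Suppose that $c_i(v)=c$. The score of $c$ at $v$ is at least the score of $v$ at itself, which is nonnegative. Hence $\operatorname{dist}(c,v)\le T$.

As we move from $v$ toward $c$ on a shortest path, the score of $c$ grows at least as fast as any other score. Ties are broken consistently, so this path stays in the cell. After Step 5, every nonempty cluster therefore induces a subgraph of $\hat G$ of radius at most $T+R$. Since $w(e)\le\hat w(e)W/\ell$, the strong stretch is at most $2(T+R)/\ell=O(\alpha)$.

**Round complexity.** For each $i$, simulate the following unweighted graph. Subdivide every edge $e$ into $\hat w(e)$ edges. Attach to each node $c$ a path of $T-\lfloor X_{i,c}\rfloor$ edges, whose far end is a source carrying the identifier of $c$. Each subdivided edge is handled by one of its endpoints, so a simulated round takes one real round.

The distance from the source of $c$ to $v$ is $T$ minus the score of $c$ at $v$. Source detection with depth $T+2R$ and $N$ entries thus implements Step 3 for this $i$ in $O(T+N)=O(T)$ rounds. Messages have $O(\log n)$ bits, since $T$ is polynomial in $n$.

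Step 4 is local. Step 5 runs in phases $0,\dots,R$. In phase $j$, each node announces the clusters in which its distance from the cell is $j$. There are at most $s\le\log n$ of them, so all phases together take $O(sR)=O(T)$ rounds.

The total is $O(kT)=O(k\ell\alpha)$, where $k\le s$. If $\ell\ge\log s$, then only $(1,1)$ is admissible and $k=1$. This proves Theorem 2. ∎

*Proof of Corollary 3.* Put $x=\log n/\log\alpha\ge1$.

For the lower bound we may assume that $s\le\log n\le\alpha$. Take $h=\min\{\ell,\lceil\log2s\rceil\}$, so that $d\le s^{1+1/h}\le2s^{1+1/\ell}$. Theorem 1 gives $n^{1/d}\le h\alpha+2\le\alpha^{O(1)}$. If only unique shortest paths are covered, Section 4.2 gives $n^{1/d}\le(2s)^c(\alpha+2)\le\alpha^{O(1)}$. In both cases $d=\Omega(x)$, and so $s=\Omega(x^{\ell/(\ell+1)})$.

For the upper bound, let $K=64(1+\epsilon)/\epsilon$ and $s=\lceil(Kx)^{\ell/(\ell+1)}\rceil$. Then $Kx\le s^{1+1/\ell}\le4Kx\le\log n$ for large $n$, and $N\ge Kx/16$. With $\delta=1/n$, Theorem 2 gives strong stretch
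$$O(\alpha^{32/K}\log n)=O\big(\alpha^{(1+\epsilon/2)/(1+\epsilon)}\big),$$
which is at most $\alpha$ for large $n$. ∎

## 6 Pairwise and Neighborhood Covers in Every Metric Space

A general metric space has no counterpart of the distributions $\mu_z$. For part (a) of Theorem 5 we replace them by points of minimum norm, averaged over many radii.

*Proof of Theorem 5(a).* Let $\mathcal C$ be the given cover. Put $\theta=s^{-1/\ell}\ge1/s$, $J=32s^3$ and $\rho=W/(2J+2)\ge W/(66s^3)$.

Let $e(y)\in\{0,1\}^{\mathcal C}$ indicate the clusters containing $y$. For $0\le j\le J+1$, let $K_j(x)$ be the convex hull of $\{e(y):y\in B(x,j\rho)\}$, and let $p_j(x)$ be its point of least Euclidean norm. Define
$$f(x)=\frac1J\sum_{j=1}^Jp_j(x)\in K_J(x).$$
The coordinates $f_C(x)$ are the masses of the clusters under a distribution on $B(x,W/2)$. By Lemma 8, they sum to at most $s$, and one of them is at least $\theta$.

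We claim that $f$ varies slowly. If $K\subseteq K'$ are compact convex sets with least-norm points $p$ and $p'$, then $\langle p-p',p'\rangle\ge0$. Hence $\|p-p'\|^2\le\|p\|^2-\|p'\|^2$.

Now let $\operatorname{dist}(x,y)\le\rho$. Both $K_j(x)$ and $K_j(y)$ contain $K_{j-1}(x)$ and are contained in $K_{j+1}(x)$. So both $p_j(x)$ and $p_j(y)$ are within $\sqrt{\Delta_j}$ of $p_{j+1}(x)$, where
$$\Delta_j=\|p_{j-1}(x)\|^2-\|p_{j+1}(x)\|^2.$$
All squared norms lie in $[0,s]$, so $\sum_{j=1}^J\Delta_j\le2s$. By Cauchy–Schwarz,
$$\|f(x)-f(y)\|\le\frac2J\sum_{j=1}^J\sqrt{\Delta_j}\le2\sqrt{2s/J}=\frac1{2s}\le\frac\theta2.$$

Take the clusters $C'=\{y:f_C(y)\ge\theta/2\}$. Their overlap is at most $2s/\theta=2s^{1+1/\ell}$. The ball $B(x,\rho)$ lies in $C'$ whenever $f_C(x)\ge\theta$. Every point of $C'$ is within $W/2$ of $C$, so $C'$ has diameter at most $D+W$. ∎

For part (b) we use Lemma 11 again, now with deterministic shifts. The first step is the standard coloring of a cover by barycentric subdivision (see [13]).

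*Proof of Theorem 5(b).* By Lemma 10, the given cover has overlap at most $N$. Let $g_C(x)=\min\{W,\operatorname{dist}(x,X\setminus C)\}$. Sort these values as $g_{(1)}(x)\ge g_{(2)}(x)\ge\cdots$, padding with zeros. Then $g_{(1)}=W$ and $g_{(N+1)}=0$. The gaps $\gamma_j=g_{(j)}-g_{(j+1)}$, for $j\in[N]$, are $2$-Lipschitz. At each point, some gap is at least $W/N$.

When $\gamma_j(x)>0$, let $A_j(x)$ be the set of the $j$ clusters with the largest values at $x$. All of them contain $x$. If $\gamma_j(x)>2\operatorname{dist}(x,y)$, then $A_j(y)=A_j(x)$.

Put $\tau=W/(4kN^2)$ and $R=\tau/9\ge W/(36s^5)$. For $i\in[k]$, give each $j\in[N]$ the score $\sigma_{i,j}(x)=\gamma_j(x)+ij\tau$. Let $I_i(x)$ consist of those $j$ whose score is within $4R$ of the highest. Both $ij\tau$ and $4R$ are at most $W/(4N)$, so every $j\in I_i(x)$ has $\gamma_j(x)\ge W/(2N)>2R$.

Let $\Lambda_i(x)=\{A_j(x):j\in I_i(x)\}$, and let $c_i(x)=A_j(x)$ for a $j$ of highest score. If $j$ has the highest score at $u$ and $\operatorname{dist}(u,v)\le R$, then $j\in I_i(v)$ and $A_j(u)=A_j(v)$. This is the first condition of Lemma 11.

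For the second condition, suppose that $i<i'$, $j\in I_i(x)$, $j'\in I_{i'}(x)$ and $j>j'$. Evaluating the scores at $x$ gives
$$-8R\le(\sigma_{i,j}-\sigma_{i,j'})+(\sigma_{i',j'}-\sigma_{i',j})=(i-i')(j-j')\tau\le-9R,$$
a contradiction. Thus $\max I_i(x)\le\min I_{i+1}(x)$ for all $i<k$, and $\sum_i(|I_i(x)|-1)\le N-1$.

Lemma 11 now gives an $(\ell+1,R)$-cover of overlap at most $s$. A new cluster with label $A$ is contained in each old cluster belonging to $A$, so its diameter is at most $D$. ∎
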